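# Near-Tight Communication Bounds for Deterministic Decentralized Optimization with Nonconvex Local Objectives in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $n$ nodes must broadcast to minimize a $\mu$-strongly convex average of $L$-smooth local functions on $\mathbb R^d$ whose curvature is at least $-\ell$. We prove that on every time-varying directed network, every deterministic algorithm needs $\Omega(nd\sqrt{\ell/\mu}\,\ln\frac1\epsilon)$ bits to reach accuracy $\epsilon$. The bound holds for $n\ge3$, for $\ell/\mu$ and $1/\epsilon$ above absolute constants, and for $d$ at least polynomial in $n$, $\ell/\mu$ and $1/\epsilon$. Encoding, memory and local computation are unrestricted. On the complete graph we match the bound up to logarithmic factors whenever $\ell\ge L/n$. Thus, when only the global objective is assumed convex, deterministic sparsification gains at most logarithmic factors over sending whole gradients. Both hypotheses are needed: on the complete graph, either random sparsification or convex local objectives allow a polynomial saving.

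## 1 Introduction

In decentralized learning and control, a network of $n$ nodes often has to solve

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}$$

where only node $i$ knows $f_i$. When $d$ is large, a common way to shorten messages is to transmit a fraction $q$ of their entries. This saves communication only if the number of rounds grows by less than $1/q$.

Chen, Hashemi and Vikalo [1] combine sparsification with gradient tracking and variance reduction over time-varying directed graphs. Their Corollary 1 states a bound of $O(\tilde Q^2\ln\tilde Q\,\ln\frac1\epsilon)$ rounds, where $\tilde Q=L/\mu$, up to factors determined by the network and the sparsification. Their Remark 3 raises the question of total communication as a function of $q$.

Two features of that framework lead to our problem. First, the sparsification pattern enters the analysis only through conditions on the realized mixing matrices, so the guarantee is stated for each admissible pattern. With the pattern fixed and one sample per node, the algorithm is deterministic. Second, convexity is required of $f$ but not of the $f_i$.

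We show that these two features together rule out a polynomial saving. In high dimension, an algorithm with both must broadcast $\Omega(nd\sqrt{\tilde Q}\ln\frac1\epsilon)$ bits, even on the complete graph. Up to logarithmic factors, this is the cost of accelerated gradient descent with every node sending its whole gradient at every step. More generally, for $\ell\ge L/n$ the deterministic complexity on the complete graph is governed by the negative curvature $\ell$ rather than the smoothness $L$.

### 1.1 Related work

Bit complexity of convex optimization was first studied by Tsitsiklis and Luo [2]. Korhonen and Alistarh [3] proved a lower bound for arbitrary point-to-point protocols, and noted that their technique does not benefit from a large condition number. Lower bounds that grow as $\sqrt{\tilde Q}$ are known for rounds under structural assumptions [4], and for linear-span methods that must use adversarially chosen compressors [5, 6]. In particular, [6] shows that unbiasedness alone does not guarantee a saving. Those results do not constrain an algorithm that designs its own messages.

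Closest in spirit is the separation of deterministic from randomized finite-sum methods by Woodworth and Srebro [7]. Their adversary adds one link to a chain after every $\Theta(n)$ oracle calls. We borrow this schedule. Their bound holds for convex components, however, and its analogue for broadcast bits is false (Theorem 2(a)).

With randomization and nonconvex components, the rate $n^{3/4}\sqrt{\tilde Q}$ was obtained for gradient evaluations in [8] and for compressed communication in [9]. To our knowledge, no earlier bound prevents deterministic broadcast protocols from doing as well.

Our construction uses a weighted form of Nesterov's chain [10], Marton's sequential coupling [11] and an entropy argument of Shearer type [12]. Keeping a large set of inputs consistent with the transcript is standard in communication complexity; see [13]. Table 1 summarizes the results.

**Table 1.** Total broadcast bits, in the parameter ranges of Theorems 1 and 2.

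| Local objectives | Algorithm | Network | Bits |
|---|---|---|---|
| Curvature $\ge-\ell$ | Any deterministic | Any | $\Omega(nd\sqrt{\ell/\mu}\ln\frac1\epsilon)$ |
| Curvature $\ge-\ell$, $\ell\ge L/n$ | Deterministic | Complete | $\tilde O(nd\sqrt{\ell/\mu})$ |
| Convex | Deterministic | Complete | $\tilde O(nd+d(n\tilde Q)^{1/2})$ |
| Smooth | Randomized (cf. [8, 9]) | Complete | $\tilde O(nd+dn^{3/4}\tilde Q^{1/2})$ |

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\tilde O$ hides powers of $\ln(n\tilde Q/\epsilon)$. The set $\Sigma=\{\pm d^{-1/2}\}^d$ consists of unit vectors, and $\mathrm{dist}$ is the Hamming distance on it. Entropy is measured in nats.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $0<\mu\le\ell\le L$ and $\kappa=\ell/\mu$.

**Assumption 1.**

(a) Each $f_i$ is $L$-smooth, and $f_i+\frac\ell2\|\cdot\|^2$ is convex.

(b) The function $f$ is $\mu$-strongly convex.

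(c) Its minimizer satisfies $\|\mathbf x^*\|\le1$, and $\|\nabla f_i(0)\|\le L$ for all $i$.

For $\ell=L$, parts (a) and (b) are Assumption 1(c) of [1] with one sample per node. Part (c) fixes the scale. An algorithm is *$\epsilon$-accurate* if, on every such instance, each node outputs a point within distance $\epsilon$ of $\mathbf x^*$.

### 2.2 Communication Model

Fix any sequence of directed graphs, which the nodes may know. Messages are self-delimiting binary strings. Each is counted once, however many neighbors receive it, and the cost is the worst-case total length.

Making all messages public can only help. For the lower bound we therefore consider protocols in which the transcript determines the next speaker, whose bit is an arbitrary function of its objective and the transcript. A protocol of cost $C$ is cut off after $C$ bits and extended arbitrarily to inputs that violate Assumption 1.

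The inputs producing a given transcript form a product set. Hence independent inputs remain independent when we condition on the transcript. Moreover, each node's input can be replaced by any other input consistent with that node's messages, without changing the transcript.

## 3 Development of the hard instance

We build a quadratic chain while the protocol runs. Each new link is created by changing the nodes' inputs in a way that their messages have not yet excluded. Set

$$\sigma=\sqrt{42/\kappa},\qquad K=\Big\lfloor\frac{\ln(1/(10\epsilon))}{48\sigma}\Big\rfloor,\qquad N=3K,\qquad\gamma=\frac{\sqrt\sigma}5,$$

$$n'=\lfloor(n-1)/2\rfloor,\qquad B=\lfloor n'd/400\rfloor .$$

We take $\kappa$ and $1/\epsilon$ above absolute constants, so that $\sigma\le1/24$ and $K\ge1/\sigma$. Let $\eta$ be the largest number with $1/\eta\in4\mathbb N$ and $\eta\le c_0\epsilon\sigma^2/(nN^2)$, where $c_0$ is a small absolute constant. Put

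$$r=12\eta^{-2},\qquad\tau=\eta^4/256,\qquad\text{and assume }d\ge\eta^{-33}.\tag{2}$$

A *type* is a multiple of $\eta$ in $[\frac14,\frac12]$. There are $\eta^{-13}$ *slots* of each type and $M\le\eta^{-14}$ slots in all. Slot $m$ has type $\rho(m)$.

An *input* $X$ assigns two vectors $\mathbf a_m,\mathbf b_m\in\Sigma$ to each slot, and we regard it as a $d\times2M$ matrix. It is *admissible* if $\|X^\top X-I\|\le\eta$. Define

$$H_X=\sum_{m=1}^M\Big[\big(\rho(m)-\tfrac72\big)\mathbf a_m\mathbf a_m^\top-\mathbf a_m\mathbf b_m^\top-\mathbf b_m\mathbf a_m^\top\Big].$$

Admissibility implies $\|H_X\|\le4$.

Choose two disjoint groups of $n'$ *active* nodes, and let $I_k$ denote the first group for odd $k$ and the second for even $k$. For a public $\mathbf u_1\in\Sigma$, an active node with input $X_i$ holds

$$f_i(\mathbf x)=\tfrac12\mathbf x^\top\Big((4+\sigma^2)I+\frac n{n'}H_{X_i}\Big)\mathbf x-\gamma\langle\mathbf u_1,\mathbf x\rangle.\tag{3}$$

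The one or two remaining *passive* nodes hold (3) without the term $H_{X_i}$. Since $n/n'\le4$, all these functions are $21$-smooth.

### 3.1 Foundations: Resampling one vector

We want to move one vector of an input toward a target. The other vectors cannot be kept exactly fixed, because a node may already have announced, say, the entrywise product of all its vectors. We therefore let a small random fraction of their entries change too.

> **Algorithm 1: Resampling**
>
> **Input:** a law $P$ on admissible inputs, a sample $X\sim P$, a position $\mathbf v\in\{\mathbf a_m,\mathbf b_m\}$, and a target $\mathbf g\in\Sigma$.
>
> 1. Draw a mask that hides each entry independently with probability $1/r$. The *view* $V$ consists of the mask and the unhidden entries outside slot $m$. If $\mathbf v=\mathbf b_m$, it also contains $\mathbf a_m$.
> 2. Generate $\mathbf v'$ entry by entry. Let $p\ge\frac12$ be the probability of the likelier sign under $P$, given $V$ and the entries generated so far. Copy the entry of $\mathbf g$ if it has that sign. Otherwise copy it with probability $2(1-p)$ and negate it with the remaining probability.
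> 3. Return $X'\sim P(\cdot\mid V,\ \mathbf v=\mathbf v')$.

For a value $\mathbf v$ of the resampled vector, write $\iota_P(\mathbf v\mid V)=\ln\big(2^dP(\mathbf v\mid V)\big)$.

### 3.2 The adversary

A *flip* of $\mathbf g$ negates its first $\lfloor j\eta d/2\rfloor$ entries, for some $j\in\{0,\dots,2/\eta\}$.

The adversary keeps a *record* containing the transcript and all $\mathbf u_k,\mathbf g_k,m_k,\mathbf b_{i,k}$ generated so far. Each call to Algorithm 1 uses independent coins and takes $P$ to be the law of that node's current input given the record.

> **Algorithm 2: Growing the chain**
>
> Give the active nodes independent, uniformly random admissible inputs. Draw $\mathbf u_1\in\Sigma$ and a slot $m_1$ of type $\rho_0=\frac12$ uniformly. Each node of $I_1$ resamples $\mathbf a_{m_1}$ toward $\mathbf u_1$.
>
> For $k=1,\dots,N$:
>
> 1. **Communicate.** Run the protocol on the current inputs for $B$ more bits, or until it stops.
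> 2. **Align.** Draw $\mathbf g_k\in\Sigma$ uniformly. Each $i\in I_k$ resamples $\mathbf b_{m_k}$ toward $\mathbf g_k$, obtaining $\mathbf b_{i,k}$. Put $\mathbf w_k=\frac1{n'}\sum_{i\in I_k}\mathbf b_{i,k}$. If $k=N$, stop.
> 3. **Tune.** By a fixed rule, choose a type $\rho_k$ and a flip $\mathbf u_{k+1}$ of $\mathbf g_k$ such that
> $$\Big|\rho_k+\frac{\|\mathbf w_k\|^2-\rho_k^2}4-\frac12\Big|\le\eta,\qquad|\langle\mathbf w_k,\mathbf u_{k+1}\rangle-\rho_k|\le\eta.\tag{4}$$
> If there is no such choice, use a default one.
> 4. **Attach.** Draw a slot $m_{k+1}$ of type $\rho_k$ uniformly. Each node of $I_{k+1}$ resamples $\mathbf a_{m_{k+1}}$ toward $\mathbf u_{k+1}$.

**Remark 1.** We use two properties of Algorithm 2.

(a) Given the record, the current inputs are independent, admissible and consistent with the transcript. Indeed, communication conditions on a product set. Resampling toward a recorded target acts separately on each node and stays in the support of its law. Each recorded $\mathbf b_{i,k}$ is a function of a single node's new input.

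(b) If $\langle\mathbf w_k,\mathbf g_k\rangle\ge\frac34$, then (4) can be met. The first expression in (4) is $1$-Lipschitz in $\rho_k$ and changes sign on $[\frac14,\frac12]$. Successive flips move the inner product from at least $\frac34$ to at most $-\frac34$, in steps of at most $\eta+2/d$.

## 4 Lower Bound Analysis

**Theorem 1.** *There are absolute constants $c,C,\kappa_0,\epsilon_0>0$ with the following property. Let $n\ge3$, $\kappa=\ell/\mu\ge\kappa_0$, $0<\epsilon\le\epsilon_0$ and $d\ge(n\kappa/\epsilon)^C$. On every sequence of directed graphs, every deterministic algorithm that is $\epsilon$-accurate under Assumption 1 has cost at least*

$$c\,nd\sqrt{\ell/\mu}\,\ln(1/\epsilon).$$

*This holds already for quadratic objectives.*

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $\ell=L$. Suppose that in each round each node broadcasts $O(1)$ vectors, each reduced by a deterministic rule to $qd$ entries of $p$ bits. Then an $\epsilon$-accurate deterministic algorithm needs*

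$$\Omega\bigg(\frac{\sqrt{\tilde Q}\,\ln(1/\epsilon)}{q\,(p+\ln(e/q))}\bigg)$$

*rounds. If the sparsification pattern is fixed in advance, the term $\ln(e/q)$ can be omitted.*

*Proof.* The values cost $pqd$ bits per vector, and their positions cost $\lceil\log_2\binom d{qd}\rceil=O(qd\ln(e/q))$ bits. Apply Theorem 1. ∎

**Remark 2.** The corollary covers Top-$k$ and cyclic selection, with any error feedback or local processing. It also covers finite-precision methods that, for a fixed pattern, use randomness only to select local samples, since the hard instance has one sample per node. For guarantees of this kind, the factor $\tilde Q^2\ln\tilde Q$ in [1] cannot be improved below $\sqrt{\tilde Q}$, and at fixed precision a factor $1/q$ must accompany it.

### 4.1 Proof of Theorem 1

The proof rests on five lemmas, which are proved in the supplementary material. The first describes one resampling step.

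**Lemma 1.** *In Algorithm 1, for every fixed target, the law of $X'$ is pointwise at most $2^dP$. If $\mathbf g$ is uniform and independent of $X$, then:*

*(a) $(X',V)$ has the law of $(X,V)$, and $\mathbf g$ is independent of $X'$ given $(V,\mathbf v')$.*

*(b) For $0<\lambda\le1$, with probability at least $1-e^{-\lambda^2d/2}$,*
$$\mathrm{dist}(\mathbf v',\mathbf g)\le\frac{\iota_P(\mathbf v'\mid V)}{2\lambda}+2\lambda d.$$

*(c) With probability at least $1-16M^2e^{-d/(2M^2r^2)}$, the submatrix of $X'-X$ outside slot $m$ has norm at most $\eta$.*

The second says that most slots are nearly uniform even given the view, and that $\mathbf b_m$ remains so after $\mathbf a_m$ is attached. Let $D(P)=\ln(2^{2Md}\max_XP(X))$.

**Lemma 2.** *For every $P$ there are $\Delta_m\ge0$ with $\sum_m\Delta_m\le r^2D(P)$ and the following property. Resample $\mathbf a_m$ toward an independent uniform $\mathbf u$, with view $V$ and output $X'$. Let $P^{\mathbf u}$ be the law of $X'$ given $\mathbf u$. Let $V'$ be a view of $X'$ for position $\mathbf b_m$, with a new mask. Then*

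$$\mathbb E\,[\iota_P(\mathbf a'_m\mid V)]_+\le\Delta_m+1,\qquad\mathbb E\,[\iota_{P^{\mathbf u}}(\mathbf b'_m\mid V')]_+\le\Delta_m+1.$$

Now suppose that the protocol costs at most $KB$ bits. Let $\hat{\mathbf x}$ be the output of a passive node. It is determined by the record before $\mathbf g_K$ is drawn.

**Lemma 3.** *With positive probability, Algorithm 2 satisfies all of the following.*

1. *The Gram matrix of all initial vectors of all active nodes is within $\eta$ of $I$, and $m_1,\dots,m_N$ are distinct.*
2. *Every call changes the submatrix outside its slot by at most $\eta$ in norm.*
3. *Every attachment produces a vector within $\eta$ of its target.*
4. *For $0\le k<N$, the vector $\mathbf u_{k+1}$ has projection at most $\eta$ on the span of the initial vectors, $\mathbf u_1,\dots,\mathbf u_k$, $\mathbf w_1,\dots,\mathbf w_{k-1}$ and, if $k\ge K$, $\hat{\mathbf x}$.*
5. *Each $\mathbf b_{i,k}$ has projection at most $\eta$ on the span of $\mathbf u_1,\dots,\mathbf u_k$, $\mathbf w_1,\dots,\mathbf w_{k-1}$ and the vectors held by the other nodes just before the $k$th alignment.*
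6. *$\langle\mathbf w_k,\mathbf g_k\rangle\ge\frac34$ for every $k$.*

On this event, the final objective is close to a chain with one extra coordinate attached to each site.

**Lemma 4.** *On the event of Lemma 3, let $f$ be the final objective and $\zeta=C_1nN^2\eta$, with $C_1\ge1$ absolute. There are orthonormal vectors $\tilde{\mathbf u}_k,\tilde{\mathbf e}_k$, $k\le N$, and a symmetric $H^\circ\succeq\sigma^2I$ such that*

$$\|\nabla^2f-H^\circ\|\le\zeta,\qquad\big\|[\tilde{\mathbf u}_1\cdots\tilde{\mathbf u}_N]-[\mathbf u_1\cdots\mathbf u_N]\big\|\le\zeta.$$

*Their span is invariant under $H^\circ$. For $\mathbf x=\sum_k(t_k\tilde{\mathbf u}_k+y_k\tilde{\mathbf e}_k)$ and $t_0=t_{N+1}=0$,*

$$\mathbf x^\top H^\circ\mathbf x=\sigma^2\|\mathbf x\|^2+\sum_{k=0}^N\rho_k(t_k-t_{k+1})^2+4\sum_{k=1}^N\Big(y_k-\frac{s_kt_k}4\Big)^2,\tag{5}$$

*where $\rho_0=\frac12$, $\rho_k\in[\frac14,\frac12]$ and $s_k\in[\frac12,1]$.*

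**Lemma 5.** *The vector $\mathbf x^\circ=\gamma(H^\circ)^{-1}\tilde{\mathbf u}_1$ has norm at most $0.83$. Its projection on $\mathcal U=\mathrm{span}\{\tilde{\mathbf u}_{K+1},\dots,\tilde{\mathbf u}_{2K}\}$ has norm at least $\frac15e^{-48\sigma K}\ge2\epsilon$.*

We now finish the proof. Choose $c_0$ so that $\zeta\le\epsilon\sigma^2/16$, and fix an outcome satisfying Lemma 3. Then $\nabla^2f\succeq\frac12\sigma^2I$, and

$$\|\mathbf x^*-\mathbf x^\circ\|\le\frac2{\sigma^2}\big(\zeta\|\mathbf x^\circ\|+\gamma\zeta\big)\le\frac\epsilon4.$$

In particular, $\|\mathbf x^*\|\le1$.

Throughout, we run the protocol on the functions (3) multiplied by $\ell/21$. These are $\ell$-smooth, and their final average has strong convexity at least $\ell\sigma^2/42=\mu$. So the final instance satisfies Assumption 1. By Remark 1(a), the passive node outputs $\hat{\mathbf x}$ on it.

If the protocol were $\epsilon$-accurate, then $\|\hat{\mathbf x}\|\le2$. By item 4 of Lemma 3 and by Lemma 4, the projection of $\hat{\mathbf x}$ on $\mathcal U$ would have norm at most $2(\sqrt K\eta+\zeta)\le\epsilon/4$. Lemma 5 would then give $\|\hat{\mathbf x}-\mathbf x^*\|\ge3\epsilon/2$, a contradiction.

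Hence the cost exceeds $KB=\Omega(nd\sqrt\kappa\ln\frac1\epsilon)$. Since $1/\eta$ is polynomial in $n\kappa/\epsilon$, the hypothesis on $d$ implies (2). ∎

## 5 Upper Bounds

The next theorem shows that Theorem 1 is nearly tight, and that it needs both nonconvexity and determinism. As before, local computation is not charged.

**Theorem 2.** *Consider the complete graph under Assumption 1, with $d\ge n$, $0<\epsilon\le\frac12$ and $\Lambda=\ln(2n\tilde Q/\epsilon)$.*

*(a) If $\ell\ge L/n$, there is an $\epsilon$-accurate deterministic algorithm of cost $O(nd\sqrt{\ell/\mu}\,\Lambda^3)$. For convex $f_i$, taking $\ell=\max\{\mu,L/n\}$ gives $O\big(d(n+(n\tilde Q)^{1/2})\Lambda^3\big)$.*

*(b) For every $\ell\le L$, an algorithm using random sparsification reaches accuracy $\epsilon$ with probability at least $1-\epsilon$, at cost $O\big(d(n+n^{3/4}\tilde Q^{1/2})\Lambda^3\big)$.*

Both algorithms are assembled from known tools, with an accelerated proximal outer loop as in [14]. In (a), the inner loop is dual coordinate ascent [15] with greedy selection [16]. One bit per node identifies a node that can make progress, and only that node sends a vector. In (b), the inner loop is sparsified SVRG [17]. The rate in (b) is known [8, 9]; we verify it with finite messages so that the comparison with Theorem 1 takes place in a single model.

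For $\ell=L$, in the range of Theorem 1, randomization therefore gains a factor of at least $\min\{n^{1/4},\tilde Q^{1/2}\}$ on the complete graph, up to logarithms.

## 6 Conclusion

In high dimension and for $\ell\ge L/n$, deterministic optimization over a complete broadcast network costs $\tilde\Theta(nd\sqrt{\ell/\mu})$ bits, and no time-varying directed network makes it cheaper. When only the global objective is convex, a polynomial saving from sparsification requires randomness. Our bounds leave logarithmic gaps and do not match for $\ell<L/n$. We have not optimized the constants or the large polynomial required of $d$.

# Supplementary Material

## A Analysis of the lower bound

### Proof of Lemma 1

For uniform $\mathbf g$, step 2 produces the less likely sign with probability $\frac12\cdot2(1-p)=1-p$. Thus $\mathbf v'\sim P(\cdot\mid V)$, and step 3 gives (a). Each target has probability $2^{-d}$, which proves the pointwise bound.

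For (b), write $p=\frac12+\delta$ at the current entry. A mismatch has probability $\delta$ and occurs only when the likelier sign is produced. Given the past, this entry's factor in $\exp(\lambda\,\mathrm{dist}-\iota_P/2)$ has mean

$$\sqrt{\frac p2}+\sqrt{\frac{1-p}2}+\frac{(e^\lambda-1)\delta}{\sqrt{2p}}\le1-\frac{\delta^2}2+(e^\lambda-1)\delta\le1+\frac32\lambda^2.$$

So $\mathbb E\exp(\lambda\,\mathrm{dist}-\iota_P/2)\le e^{3\lambda^2d/2}$, and Markov's inequality gives (b).

For (c), fix an admissible $X$, and let $Y$ keep its hidden entries and be zero elsewhere. Then

$$\mathbb EY^\top Y=r^{-2}X^\top X+(r^{-1}-r^{-2})I,$$

which has norm at most $2/r$. By Hoeffding's inequality, each entry of $Y^\top Y$ deviates from its mean by more than $1/(2Mr)$ with probability at most $2e^{-d/(2M^2r^2)}$. If none does, then $\|Y\|^2\le3/r=\eta^2/4$. By (a), the same estimate applies to $X'$. Outside slot $m$, the two inputs differ only in hidden entries. ∎

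### Proof of Lemma 2

For disjoint sets $S,S'$ of entries, define

$$\Delta(S\mid S')=|S|\ln2-\mathsf H(X_S\mid X_{S'})\ge0,$$

where $\mathsf H$ denotes entropy. This quantity increases with $S'$ and obeys the chain rule.

Color the entries independently and uniformly with $R=r^2$ colors. Let $S_m$ be the entries of slot $m$, and $S_{m,j}$ those among them of color $j$. Let $W$ be the set of all entries whose color is not $R$. Put $\Delta_m=\mathbb E\,\Delta(S_m\mid W\setminus S_m)$. The chain rule and monotonicity give

$$\Delta_m\le\sum_{j=1}^R\mathbb E\,\Delta\big(S_{m,j}\mid(S_m\setminus S_{m,j})\cup(W\setminus S_m)\big)=R\,\mathbb E\,\Delta(S_{m,R}\mid W).$$

The equality follows by permuting the colors within slot $m$. By subadditivity of entropy,

$$\sum_m\Delta(S_{m,R}\mid W)\le\Delta(W^c\mid W)\le2Md\ln2-\mathsf H(X)\le D(P).$$

This proves $\sum_m\Delta_m\le r^2D(P)$.

By Lemma 1(a), $X'$ has law $P$ and is independent of both masks. Each entry is hidden by both with probability $1/R$, independently of the other entries. Hence the entropy of $(\mathbf a'_m,\mathbf b'_m)$, given both masks and all entries they expose outside slot $m$, is $2d\ln2-\Delta_m$. It follows that

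$$\mathsf H(\mathbf a'_m\mid V)\ge d\ln2-\Delta_m,\qquad\mathsf H(\mathbf b'_m\mid V,V')\ge d\ln2-\Delta_m.$$

Since $V'$ contains $\mathbf a'_m$, the conditional independence in Lemma 1(a) yields

$$\mathsf H(\mathbf b'_m\mid\mathbf u,V')\ge\mathsf H(\mathbf b'_m\mid\mathbf u,V,V')=\mathsf H(\mathbf b'_m\mid V,V').$$

Thus both quantities $\iota$ in the lemma have mean at most $\Delta_m$. Their negative parts have mean at most $1$, because $x\ln(1/x)\le1$ on $[0,1]$. ∎

### Proof of Lemma 3

Call a probability *negligible* if it is at most $\eta^{-O(1)}e^{-\Omega(1/\eta)}$. We use (2) and $nN\le1/\eta$ throughout.

**Initial vectors and targets.** Let $\Pi$ be an orthogonal projection of rank $h$, let $\mathbf v\in\Sigma$ be uniform, and let $\mathbf z$ be standard Gaussian. Then

$$\mathbb Ee^{d\|\Pi\mathbf v\|^2/4}=\mathbb Ee^{\sqrt{d/2}\,\langle\Pi\mathbf z,\mathbf v\rangle}\le\mathbb Ee^{\|\Pi\mathbf z\|^2/4}=2^{h/2}.$$

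Consequently,

$$\Pr(\|\Pi\mathbf v\|>\eta)\le2^{h/2}e^{-\eta^2d/4}.\tag{6}$$

All spans in the lemma have dimension $O(\eta^{-15})$. For them, (6) is negligible even after multiplication by $e^{\tau d}$. The vector $\mathbf u_1$ and every fixed flip of $\mathbf g_k$ are uniform and independent of the corresponding span in item 4. So item 4 fails with negligible probability.

For independent uniform inputs, Hoeffding's inequality bounds all pairwise inner products by $\eta/(2Mn)$, except with negligible probability. This event implies admissibility, so conditioning on admissibility only increases its probability. A slot repeats with probability at most $N^2\eta^{13}$. This handles item 1.

**Information in the record.** Let $P_i$ be the law of node $i$'s current input given the record. Initially $D(P_i)\le\ln2$. A call to Algorithm 1 increases it by at most $d\ln2$, by Lemma 1. Recording a variable with at most $2^h$ values increases its expectation by at most $h\ln2$, since conditioning divides probabilities by the probability of the observed value. Recording independent draws changes nothing. Therefore, at all times,

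$$\mathbb ED(P_i)\le3Nnd.\tag{7}$$

**Attachments.** Consider a node that is attached in stage $k$. Its law $P_i$ is unaffected by the alignment of the other group, so it is determined before $\mathbf g_k$ is drawn. Let $\phi(P_i,m,\mathbf u)$ be the probability that attaching slot $m$ to $\mathbf u$ violates item 2, item 3, or

$$\iota_{P_i^{\mathbf u}}(\mathbf b'_m\mid V')\le\tau d.\tag{8}$$

Here $V'$ is the view that the next alignment will use.

First fix the flip and the type in advance. Then $\mathbf u$ is uniform, $m$ is uniform among $\eta^{-13}$ slots, and both are independent of $P_i$. By Lemma 2, (7) and Markov's inequality, each of the two quantities $\iota$ in Lemma 2 exceeds $\tau d$ with probability at most

$$\frac{3r^2Nn\eta^{13}+1/d}\tau=O(Nn\eta^5).$$

If the first is at most $\tau d$, then Lemma 1(b) with $\lambda=\sqrt\tau=\eta^2/16$ gives

$$\|\mathbf a'_m-\mathbf u\|^2=\frac{4\,\mathrm{dist}(\mathbf a'_m,\mathbf u)}d\le10\lambda\le\eta^2,$$

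apart from a negligible event. Lemma 1(c) handles item 2. So $\mathbb E\phi=O(Nn\eta^5)$ for each fixed choice.

The adversary selects among at most $3\eta^{-2}$ choices, and the selected value of $\phi$ is at most the sum over all of them. The actual failure probability is thus $O(Nn\eta^3)$. The initial attachment is a case with the choice fixed. Summing over nodes and stages gives $O(N^2n^2\eta^3)=O(\eta)$.

**Alignments.** Let $\mathcal R$ be the record at the start of stage $k$, and let $P_i$ now denote the laws given $\mathcal R$. Let $\pi$ be the new part of the transcript. It conditions each $P_i$ on a set $S_i$, giving a law $P_i^\pi$. For $i\in I_k$, let $V_i$ be the view used in the alignment and $\mathbf b_i$ the vector it replaces.

By (8), we have $\iota_{P_i}(\mathbf b_i\mid V_i)\le\tau d$ outside the failure events already counted. Given $\mathcal R$, $V_i$ and the other nodes' inputs, $\mathbf b_i$ has law $P_i(\cdot\mid V_i)$. So the probability that it satisfies this inequality but violates the projection bound of item 5 is at most $e^{\tau d}$ times (6).

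By Lemma 1(a) and conditional independence, resampling node $i$ alone preserves the joint law of $\mathcal R$, $\pi$, $V_i$ and all the inputs. Both conclusions therefore hold for $\mathbf b_{i,k}$, with the same failure probabilities. This proves item 5, and Lemma 1(c) proves item 2 for these calls.

For item 6, put $c_i=-\ln P_i(S_i\mid V_i)$. Then

$$\iota_{P_i^\pi}(\mathbf b_{i,k}\mid V_i)\le\iota_{P_i}(\mathbf b_{i,k}\mid V_i)+c_i\le\tau d+c_i.$$

By independence, the probability of $\pi$ given $\mathcal R$ and the views is at most $\exp(-\sum_{i\in I_k}c_i)$. There are at most $2^B$ possible values of $\pi$. Hence $\sum_ic_i\le B\ln2+\tau d$, except with probability $e^{-\tau d}$.

The average of $\iota_{P_i^\pi}(\mathbf b_{i,k}\mid V_i)$ over $I_k$ is then at most $(2\tau+\frac{\ln2}{400})d\le d/256$. Apply Lemma 1(b) to each node with $\lambda=1/32$. Apart from a negligible event, the average distance to $\mathbf g_k$ is at most $d/8$, which is item 6.

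The total failure probability is $O(\eta)$, which is less than $1$ for small $c_0$. ∎

### Proof of Lemma 4

For $k<N$, put $s_k=\sqrt{2-4\rho_k}$. For $k=N$, put $s_N=\|\mathbf w_N\|$, $\rho_N=\frac12-s_N^2/4$ and $\mathbf u_{N+1}=0$. By (4) and item 6, all $s_k$ lie in $[\frac12,1]$. Define

$$\mathbf e_k=(\mathbf w_k-\rho_k\mathbf u_{k+1})/s_k.$$

By (4), $\|\mathbf e_k\|^2=1+O(\eta)$ and $\langle\mathbf e_k,\mathbf u_{k+1}\rangle=O(\eta)$. By items 4 and 5, all other inner products between distinct members of $\{\mathbf u_k,\mathbf e_k\}_{k\le N}$ are $O(\eta)$.

Let $Z_i$ be the matrix of node $i$'s initial vectors in slots never selected for its group. By item 2, the corresponding submatrix of its input always stays within $2N\eta$ of $Z_i$. Hence $\|Z_j^\top\mathbf b_{i,k}\|=O(N\eta)$: for $j\ne i$ use item 5, and for $j=i$ use admissibility. Averaging, and using item 4, gives

$$\|Z_j^\top\mathbf u_k\|+\|Z_j^\top\mathbf e_k\|=O(N\eta).$$

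Let $F$ be the matrix whose columns are all $\mathbf u_k$, all $\mathbf e_k$ and the columns of all $Z_i$. With item 1, these estimates give $\|F^\top F-I\|=O(nN^2\eta)$. Thus $F(F^\top F)^{-1/2}$ has orthonormal columns and is within $O(nN^2\eta)$ of $F$. Mark its columns with tildes.

We have $\nabla^2f=(4+\sigma^2)I+\frac1{n'}\sum_iH_{X_i}$. By items 2 and 3, slot $m_k$ of node $i\in I_k$ ends within $O(N\eta)$ of $(\mathbf u_k,\mathbf b_{i,k})$. Up to $O(N^2\eta)$, the selected slots therefore contribute

$$\sum_{k=1}^N\Big[\big(\rho_{k-1}-\tfrac72\big)\mathbf u_k\mathbf u_k^\top-\mathbf u_k\mathbf w_k^\top-\mathbf w_k\mathbf u_k^\top\Big],\qquad\mathbf w_k=\rho_k\mathbf u_{k+1}+s_k\mathbf e_k.$$

Define $H^\circ$ by using this expression for the selected slots and the initial vectors for the others, and then replacing each column of $F$ by its orthonormalized version. The coefficient matrices have bounded norm, so $\|\nabla^2f-H^\circ\|=O(nN^2\eta)$.

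Identity (5) follows by expanding and using $\rho_k+s_k^2/4=\frac12$. On the plane of an unselected slot of type $\rho$, the matrix $H^\circ-\sigma^2I$ is a convex combination of $4I$ and

$$\begin{pmatrix}\rho+\frac12&-1\\-1&4\end{pmatrix}\succ0.$$

On the orthogonal complement of the columns of $F$, it equals $4I$. Hence $H^\circ\succeq\sigma^2I$. ∎

### Proof of Lemma 5

The vector $\mathbf x^\circ$ minimizes one half of (5) minus $\gamma t_1$. Eliminating $y_k=s_kt_k/(4+\sigma^2)$ and writing $J_k=\rho_k(t_k-t_{k+1})$, we obtain

$$J_{k-1}=J_k+\nu_kt_k\quad(2\le k\le N),\qquad\big(\tfrac12+\nu_1\big)t_1+J_1=\gamma,$$

where $\nu_k\in[\sigma^2,2\sigma^2]$. Backward recursion shows that, for $k\ge1$, all $t_k$ and $J_k$ have the sign of $t_N$. The last equation makes this sign positive.

Let $\theta_k=J_k/t_k$ and $\psi(x)=x/(1+2x)$. Then $\theta_N\le\frac12$, and

$$\frac1{\theta_{k-1}}=\frac1{\rho_{k-1}}+\frac1{\theta_k+\nu_k},\qquad\text{so}\qquad\theta_{k-1}\le\psi(\theta_k+2\sigma^2).$$

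The function $\psi$ is increasing and subadditive. It satisfies $\psi(2\sigma+2\sigma^2)\le2\sigma$ and $\psi(\frac1{2j})=\frac1{2(j+1)}$. Backward induction gives

$$\theta_k\le2\sigma+\frac1{2(N-k+1)},$$

so $\theta_k\le3\sigma$ for $k\le2K$. In particular, $\gamma\le t_1\le2\gamma$.

Summing the equations gives $\sigma^2\sum_{k\ge2}t_k\le J_1\le3\sigma t_1$. Since the $t_k$ decrease,

$$\|\mathbf x^\circ\|^2\le\frac{17}{16}\,t_1\sum_kt_k\le\frac{17\gamma^2}\sigma=0.68.$$

For $k\le2K$, we have $t_{k+1}/t_k=1-\theta_k/\rho_k\ge1-12\sigma\ge e^{-24\sigma}$. The projection on $\mathcal U$ therefore has norm at least $\sqrt K\gamma e^{-48\sigma K}\ge\frac15e^{-48\sigma K}$. ∎

## B Proof of Theorem 2

Scale so that $L=1$. Here "polynomial" means bounded by a fixed power of $2n\tilde Q/\epsilon$. Using a Euclidean net, a vector in $\mathbb R^h$ of polynomial norm can be sent to any inverse-polynomial accuracy with $O(h\Lambda)$ bits.

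**Outer loop.** For $\lambda\ge\mu$, let

$$E(\mathbf y)=\min_{\mathbf x}\Big\{f(\mathbf x)+\frac\lambda2\|\mathbf x-\mathbf y\|^2\Big\},$$

and let $\mathbf p(\mathbf y)$ be the minimizing point. The function $E$ is $\lambda$-smooth and $\mu'$-strongly convex, with $\mu'=\mu/2$. Its minimizer is $\mathbf x^*$, and $\nabla E(\mathbf y)=\lambda(\mathbf y-\mathbf p(\mathbf y))$. Put $a=\sqrt{\mu'/\lambda}$ and, from $\mathbf x=\mathbf v=0$, iterate

$$\mathbf y=\frac{\mathbf x+a\mathbf v}{1+a},\qquad\mathbf x^+=\mathbf y-\frac{\nabla E(\mathbf y)}\lambda,\qquad\mathbf v^+=(1-a)\mathbf v+a\mathbf y-\frac a{\mu'}\nabla E(\mathbf y).$$

This is Nesterov's method [10, §2.2]. Its standard potential

$$\Phi=E(\mathbf x)-E(\mathbf x^*)+\frac{\mu'}2\|\mathbf v-\mathbf x^*\|^2$$

satisfies $\Phi^+\le(1-a)\Phi$. By smoothness, an error $\mathbf e$ in the gradient increases $\sqrt{\Phi^+}$ by at most $\|\mathbf e\|/\sqrt\lambda$.

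If each $\mathbf p(\mathbf y)$ is found within $\delta=a^2\epsilon/8$, then after $t$ steps

$$\sqrt{\Phi/\lambda}\le(1-a)^{t/2}+2\delta/a.$$

Thus $O(\sqrt{\lambda/\mu}\,\Lambda)$ steps suffice, and all $\mathbf y$ and $\mathbf p(\mathbf y)$ have norm at most $3/a$. It remains to approximate $\mathbf p(\mathbf y)$ with $O(nd\Lambda^2)$ bits.

**Part (a).** Take $\lambda=3\ell$ and $\varphi_i=f_i+\ell\|\cdot-\mathbf y\|^2$, which is $\ell$-strongly convex and $3$-smooth. With $\varphi_i^*$ its convex conjugate, define

$$\Psi(\mathbf h)=\sum_i\varphi_i^*(\mathbf h_i)+G(\mathbf h),\qquad G(\mathbf h)=\frac{\|\sum_i\mathbf h_i\|^2}{2\ell n}-\Big\langle\sum_i\mathbf h_i,\mathbf y\Big\rangle.$$

The function $\Psi$ is $\frac13$-strongly convex and $\frac2\ell$-smooth. Its minimizer satisfies $\mathbf h_i^*=\nabla\varphi_i(\mathbf p(\mathbf y))$ and $\mathbf p(\mathbf y)=\mathbf y-\sum_i\mathbf h_i^*/(\ell n)$. So $\Psi(0)-\min\Psi$ has a known polynomial bound, and $\{\Psi\le\Psi(0)\}$ lies in a known ball of polynomial radius.

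Let $\mathbf d_i=\mathbf h_i^*-\mathbf h_i$. Adding $\mathbf d_i/4$ to block $i$ changes $\Psi$ by at most

$$\frac14\Big[\varphi_i^*(\mathbf h_i^*)-\varphi_i^*(\mathbf h_i)+\langle\nabla_iG(\mathbf h),\mathbf d_i\rangle\Big]-\frac{\|\mathbf d_i\|^2}{32}+\frac{\|\mathbf d_i\|^2}{32\ell n}.$$

Since $\ell n\ge1$ and $G$ is convex, the best single-block decreases sum to at least $\frac14(\Psi(\mathbf h)-\min\Psi)$.

Keep $\mathbf h$ public, starting from $0$, with blocks in a fine net of the ball. Use thresholds $\vartheta$ that start at the known bound on the gap and are halved down to an inverse-polynomial value. Choose the net so that rounding a block minimizer costs at most the last threshold.

At each threshold, every node announces with one bit whether it can decrease $\Psi$ by at least $\vartheta$ by moving its block to a net point. The first such node broadcasts that point, and the poll is repeated.

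When no node can, every best single-block decrease is at most $2\vartheta$, so the gap is at most $8n\vartheta$. The next threshold therefore needs at most $16n$ updates. Each update costs $n+O(d\Lambda)$ bits, and there are $O(\Lambda)$ thresholds. By strong convexity of $\Psi$, the final $\mathbf h$ determines $\mathbf p(\mathbf y)$ within $\delta$.

**Part (b).** Take $\lambda=\max\{\mu,n^{-1/2}\}$ and write $\mathbf p=\mathbf p(\mathbf y)$. An epoch starts at the current inner iterate $\mathbf w$, initially $0$, with every node broadcasting $\nabla f_i(\mathbf w)$.

In each step, node $i$ independently picks a uniform set $S_i$ of $h=\lceil d/n\rceil$ coordinates. It sends $S_i$ and the corresponding entries of $\nabla f_i(\mathbf x)-\nabla f_i(\mathbf w)$. The estimator

$$\mathbf g=\nabla f(\mathbf w)+\lambda(\mathbf x-\mathbf y)+\frac d{nh}\sum_i\big(\nabla f_i(\mathbf x)-\nabla f_i(\mathbf w)\big)_{S_i}$$

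is unbiased for the gradient of the proximal objective, with variance at most $\|\mathbf x-\mathbf w\|^2$.

With $s=\lambda/16$, let $\mathbf x^+$ be the projection of $\mathbf x-s\mathbf g$ on the ball of radius $3/a$. The proximal objective is $\lambda$-strongly convex and $2$-smooth, so

$$\begin{aligned}\mathbb E\|\mathbf x^+-\mathbf p\|^2&\le(1-2s\lambda+4s^2)\|\mathbf x-\mathbf p\|^2+s^2\|\mathbf x-\mathbf w\|^2\\&\le(1-s\lambda)\|\mathbf x-\mathbf p\|^2+\frac{s\lambda}8\|\mathbf w-\mathbf p\|^2.\end{aligned}$$

An epoch of $\lceil2/(s\lambda)\rceil=O(n)$ steps thus halves the mean squared error. It costs $O(nd\Lambda)$ bits, including the sets $S_i$. All vectors have polynomial norm, so rounding adds only an inverse-polynomial error of our choice.

After $O(\Lambda)$ epochs per call, Markov's inequality and a union bound show that all outer steps are accurate to $\delta$ with probability at least $1-\epsilon$. If an outer point $\mathbf y$ ever leaves the ball, the algorithm stops and outputs $0$, so the cost bound always holds. ∎
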